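# Optimization in Distribution Space: From One Good Mixture to Every Stable One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Shen relax non-convex training problems to convex problems over distributions, and prove that some $n$-component mixture comes within $(\varepsilon+C/n)^{\gamma/2}$ of the optimal value. We strengthen this existence theorem to a statement about all mixtures. For a smooth loss and a model of smoothness $s$ in $d$ parameters, every mixture that cannot be improved by replacing $k$ components is within $Cn^{-1}(kn)^{-s/d}$ of the optimum. Above this level, $k$ spare components suffice to join any two mixtures inside a sublevel set. Without spare components, the loss barrier is at most $Ckn^{-2-2s/d}$. These orders are sharp for every mixture kernel, and their analogues for Lipschitz losses cover the original hypotheses. For an arbitrary bounded model and a smooth loss, the barrier above excess loss $C/n$ is $O(n^{-2})$, and we determine its worst-case value exactly.

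## 1 Introduction

Training a model $u_w$, with $w\in W\subset\mathbb R^d$, often means minimizing $J[u_w]$ for a convex functional $J$. The parameterization makes this problem non-convex. Cai, Li and Shen [1] restore convexity by passing to probability measures on $W$:

$$\inf_\mu F[\mu],\qquad F[\mu]=J\Big[\int_W u_w\,d\mu(w)\Big].\tag{1}$$

They then restrict $\mu$ to mixtures of $n$ translated and scaled copies of a density $\varphi$. Their approximation theorem assumes that $J$ and $w\mapsto u_w$ are $\gamma$-Hölder. It gives, for each $\varepsilon>0$, a constant $C$ and mixtures $\rho_n$ with

$$F[\rho_n]-\inf F\le(\varepsilon+C/n)^{\gamma/2}.\tag{2}$$

The components of $\rho_n$ depend on the unknown solution, and once their positions are variables the problem is non-convex again. So (2) does not exclude poor local optima or high barriers around them. Neither do the sharper existence theorems recalled in Sec. 2.

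This raises a question: does an approximation theorem hold for the mixtures that can be reached by local changes from an arbitrary start? We show that it does, and find the sharp rates. For the squared loss and a $C^s$ model, with $a=s/d$, the worst-case orders are as follows.

| Quantity | Order |
|---|---|
| Excess loss of the best $n$-component mixture | $n^{-1-2a}$ |
| Excess loss when no exchange of $k$ components helps | $n^{-1}(kn)^{-a}$ |
| Level above which $k\le n/2$ spare components remove all barriers | $n^{-1}(kn)^{-a}$ |
| Barrier at that level without spare components | $k\,n^{-2-2a}$ |

The exponent in the first row is known from approximation theory. The other rows, and the bounds for general models behind them, are the contribution of this paper.

## 2 Related work

The proof of (2) uses Maurey's sampling argument [2]. Makovoz [3] improved its rate for compact dictionaries, and Siegel and Xu [4] obtained the norm error $n^{-1/2-s/d}$ for smoothly parameterized ones. Sharp results with positive weights are known for ReLU$^k$ networks [5] and for kernel quadrature [6]. Greedy algorithms attain entropy rates with signed weights [7, 8]. For general smooth convex losses, the Frank–Wolfe method gives excess loss $O(1/n)$ [9]. All these results concern one specially constructed approximant. We recover the exponent $1/2+s/d$ at the endpoint $k=n$ and do not claim it as new.

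Exchange methods are classical in experimental design [10]. In sparse optimization they have been analyzed under restricted strong convexity [11, 12]. We assume no such condition, and we are not aware of earlier bounds of order $o(1/n)$ for all exchange-stable mixtures of a smooth model.

The closest results on barriers concern shallow networks. Freeman and Bruna [13] bound the barrier of $\ell^1$-penalized ReLU networks with $d$ inputs by $O(n^{-1/d})$. Dropout-stable networks can be joined after half of their neurons are removed [14], which gives barriers of roughly $n^{-1/2}$ between solutions found by stochastic gradient descent [15]. Spurious valleys disappear once the width reaches the dimension of the span of the neurons, but can otherwise occur at every width [16]. The usefulness of one spare neuron appears in [17], for certifying local minima, and in [18], for joining symmetric copies of a minimizer. Our bounds apply to arbitrary endpoints and do not involve the sample size or the dimension of the span. At high levels they are smaller than the approximation error itself.

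Our pruning lemma combines three earlier ideas. Descending through the faces of a simplex at the cost of their inradii is due to Bárány and Füredi [19]; see also [20]. Rounding weights by a martingale is the principle of the cube method [21]. Our choice of martingale step uses the empty-ball duality of Delaunay triangulations [22]. We also use the joining argument of [14].

## 3 Optimization problem over mixtures

In this section we fix the setting and introduce the geometric quantity that governs our bounds. All proofs are in Appendix A.

Let $H$ be a real Hilbert space and $\Theta$ a path-connected metric space of components. Let $\psi:\Theta\to H$ be continuous, with image of finite diameter $D$ and closed convex hull $\mathcal C$. Let $J$ be continuous, convex and bounded below on $\mathcal C$. We also allow a continuous penalty $V:\Theta\to\mathbb R$ that is bounded below.

An *$n$-component mixture* is a point $\rho=(\alpha,\theta)$ of $P_n=\Lambda_n\times\Theta^n$, where $\Lambda_n$ is the probability simplex. Its loss and its *excess* are

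$$F[\rho]=J\Big[\sum_i\alpha_i\psi(\theta_i)\Big]+\sum_i\alpha_iV(\theta_i),\qquad \mathcal E(\rho)=F[\rho]-F_*,$$

where $F_*$ is the infimum over all finite mixtures. A component is *active* if its weight is positive, and *idle* otherwise.

The problem of [1] is the following special case, which we call the *kernel setting*. Let $H=L^2(\Omega)$ and $V=0$. Let $W$ be a convex body, $w\mapsto u_w$ a continuous map into $H$, and $\varphi$ a continuous probability density with compact support. The components are the densities

$$\phi_{v,\sigma}(w)=\sigma^{-d}\varphi\big((w-v)/\sigma\big),\qquad 0<\sigma\le1,$$

that are supported in $W$, and $\psi(v,\sigma)=\int u_w\phi_{v,\sigma}(w)\,dw$. The admissible pairs $(v,\sigma)$ form a convex set $\Theta$. Each $\psi(v,\sigma)$ is an average of the $u_w$, and each $u_w$ is a limit of such averages. Hence $F_*$ equals the infimum in (1).

**Definition 1 (Regular loss).** Let $0<p\le2$. The functional $J$ is *$(p,L)$-regular* if for every $u\in\mathcal C$ there is $g_u\in H$ such that

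$$J[v]\le J[u]+\langle g_u,v-u\rangle+L\|v-u\|^p\qquad\text{for all }v\in\mathcal C.$$

Hölder and Lipschitz losses satisfy this with $p\le1$ and $g_u=0$. The squared and logistic losses satisfy it with $p=2$.

**Definition 2 (Inradii).** For $j\ge1$, let $r_j$ be the supremum of the inradii of the $j$-dimensional simplices with vertices in $\psi(\Theta)$. Each inradius is measured in the affine hull of the simplex, and $r_j=0$ if there is no such simplex. Put

$$S_k=\Big(\sum_{j\ge k}r_j^2\Big)^{1/2}.$$

For $s>0$, we call the model $C^s$ if $w\mapsto u_w\in H$ has bounded derivatives up to order $\lceil s\rceil-1$, and those of highest order are Hölder with exponent $s-\lceil s\rceil+1$.

**Proposition 3.**

1. We always have $r_j\le D/(j+1)$, and hence $S_k^2\le D^2/k$.
2. Suppose $\psi(\Theta)$ lies within distance $\delta$ of a linear subspace of dimension $l$. If $j+1\ge4(l+1)$, then $r_j\le4\delta/(j+1)$.
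3. In the kernel setting, a model of $C^s$ norm at most $1$ satisfies $r_j\le Aj^{-1-s/d}$, where $A=A(s,d,W)$.

The inradii give an existence theorem with no $\varepsilon$ term.

**Proposition 4.** If $J$ is $(p,L)$-regular, then $\inf_{P_n}\mathcal E\le LS_n^p$ for every $n$.

## 4 Exchange algorithm and approximation theorem

We now turn from the best mixture to arbitrary ones. There are two natural ways to change a mixture locally: replace a few components, or move all parameters continuously.

**Definition 5.** A *$k$-exchange* of $\rho\in P_n$ is a point of $P_n$ obtained by changing at most $k$ of the $\theta_i$ and choosing any weights. The mixture $\rho$ is *$k$-stable* if no $k$-exchange has smaller loss.

The *barrier* $\Gamma_N(\Delta)$ is the infimum of all $h\ge0$ with this property: any two points of $P_N$ with excess at most $\Delta$ are joined by a path in $P_N$ along which the excess is at most $\Delta+h$.

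**Theorem 6 (Approximation from every start).** Let $J$ be $(p,L)$-regular, let $1\le k\le n$, and put $N=n+k$. Choose numbers $0<T\le S$ with

$$S\ge S_k,\qquad T^2\ge r_n^2+\dots+r_{N-1}^2,$$

and set $E=2LST^{p-1}$.

**(a)** For every $\rho\in P_n$,

$$\inf\{\mathcal E(\rho'):\rho'\text{ is a }k\text{-exchange of }\rho\}\le\Big(1-\frac TS\Big)\mathcal E(\rho)+\frac TS\,E.$$

In particular, every $k$-stable mixture has excess at most $E$.

**(b)** Let $\Delta>E+LS_{\lfloor N/2\rfloor}^p$. Any two points of $P_N$ with at most $n$ active components and excess at most $\Delta$ are joined by a path in $P_N$ with excess at most $\Delta$.

**(c)** For the same $\Delta$, we have $\Gamma_N(\Delta)\le LT^p$. For every $\Delta\ge0$, we have $\Gamma_N(\Delta)\le LS_{\lfloor N/2\rfloor}^p$.

The algorithm of [1] optimizes the weights of fixed components. Part (a) analyzes the following outer loop around that convex problem.

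> **Algorithm 1 (Exchange descent).** Start from any $\rho^{(0)}\in P_n$. Given $\rho^{(i)}$, replace at most $k$ components and optimize the weights. Choose the replacement so that the decrease of $F$ is at least half of its supremum over all $k$-exchanges. Call the result $\rho^{(i+1)}$.

By (a), the iterates satisfy

$$\mathcal E(\rho^{(i)})\le E+\Big(1-\frac{T}{2S}\Big)^i\mathcal E(\rho^{(0)}).$$

Finding a replacement is a search over $\Theta^k$, and we make no claim about its running time.

For smooth models, Theorem 6 gives the correct orders. Let $a=s/d$ and $1\le p\le2$, and define for real $k\ge1$

$$\epsilon_{n,k}=k^{-1/2-a}\big(k^{1/2}n^{-1-a}\big)^{p-1},\qquad \beta_{n,k}=\big(k^{1/2}n^{-1-a}\big)^p.$$

The first quantity is strictly decreasing in $k$, and $\epsilon_{n,n}=\beta_{n,n}=n^{-p(1/2+a)}$. Let $\kappa=\kappa(n,\Delta)\in[1,n]$ solve $\epsilon_{n,\kappa}=\Delta$. If $\Delta>\epsilon_{n,1}$, put $\kappa=1$. If $\Delta<\epsilon_{n,n}$, put $\kappa=n$.

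**Theorem 7 (Sharp rates).** In the kernel setting, consider models of $C^s$ norm at most $1$ and $(p,1)$-regular losses, where $1\le p\le2$. There is $C=C(s,d,W)$ such that:

1. For $1\le k\le n$, every $k$-stable $\rho\in P_n$ satisfies $\mathcal E(\rho)\le C\epsilon_{n,k}$.
2. For $1\le k\le n$, the conclusion of Theorem 6(b) holds whenever $\Delta>C\epsilon_{n,k}$.
3. For $n\ge2$ and $\Delta\ge0$, we have $\Gamma_n(\Delta)\le C\beta_{n,\kappa(n,\Delta)}$.

Conversely, let $W=[0,1]^d$, $\Omega=[0,1]$, and let $\varphi$ be any kernel. There is $c=c(s,d,\varphi)>0$ such that each of the following occurs for some model and loss in the class:

4. Given $1\le k\le n$, some $k$-stable $\rho\in P_n$ has $\mathcal E(\rho)\ge c\epsilon_{n,k}$.
5. Given $1\le k\le n/2$ and $0\le\Delta\le c\epsilon_{n,k}$, the conclusion of Theorem 6(b) fails.
6. Given $n\ge2$ and $0\le\Delta\le c$, we have $\Gamma_n(\Delta)\ge c\beta_{n,\kappa(n,\Delta)}$.

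At high levels and for smooth losses, the barrier bound is exact for each individual model, including its constant.

**Proposition 8.** Fix any $\Theta$ and $\psi$. Let $L>0$, $N\ge2$ and $\Delta>5LD^2/N$. Then

$$\sup_{J,V}\Gamma_N(\Delta)=L\,r_{N-1}^2\le\frac{LD^2}{N^2},$$

where the supremum is over all $(2,L)$-regular losses and all penalties.

## 5 Examples

### 5.1 The hypotheses of Cai, Li and Shen

A convex Hölder functional on $L^2(\Omega)$ is bounded on balls, and therefore Lipschitz on bounded sets. So the hypotheses of (2) give $p=1$ and $a=\gamma/d$. Proposition 4 replaces (2) by

$$\inf_{P_n}\mathcal E\le Cn^{-1/2-\gamma/d}.$$

For this bound, $W$ need only be compact and equal to the closure of its interior. We use its convexity only to connect $\Theta$ and, when $s>1$, for Taylor's formula.

Theorem 7 adds that near-optimal mixtures are accessible from everywhere. For $0<\Delta\le1$, any mixture of excess $\Delta$ can be joined to any better one while the loss rises above its initial value by at most

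$$C\min\big\{n^{-1/2-a},\ \Delta^{-1/(1+2a)}\,n^{-1-a}\big\}.$$

### 5.2 Smooth losses

For $p=2$, stability under single exchanges already forces excess $O(n^{-1-a})$, which is below the Maurey and Frank–Wolfe rate $1/n$. The worst-case barrier has three regimes:

$$\sup\Gamma_n(\Delta)\asymp\begin{cases}n^{-1-2a},&0\le\Delta\le n^{-1-2a},\\ n^{-2-2a}\,(n^{1+a}\Delta)^{-1/a},&n^{-1-2a}\le\Delta\le n^{-1-a},\\ n^{-2-2a},&n^{-1-a}\le\Delta\le c.\end{cases}$$

Valleys with constant excess can thus exist for every $n$. Their depth is smaller than the worst-case approximation error by a factor of $n$.

### 5.3 ReLU networks with one hidden layer

Let $d\ge2$, and let $H$ be the $L^2$ space of a data distribution on the unit ball of $\mathbb R^d$. Take $\Theta=[-M,M]\times\mathbb S^{d-1}\times[-1,1]$ and

$$\psi(z,\omega,b)=z\,\mathrm{ReLU}(\omega\cdot x+b),\qquad V(z,\omega,b)=\lambda|z|.$$

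Mixtures are then the width-$n$ networks whose outer weights $\alpha_iz_i$ have $\ell^1$ norm at most $M$, and $F$ is the $\ell^1$-penalized loss.

The neurons depend in a Lipschitz way on $(\omega,b)$, which ranges over a set of dimension $d$. So Proposition 3(2) gives $r_j=O(j^{-1-a})$ with $a=1/d$. If the data have a bounded density, we may take $a=3/(2d)$, because the neurons lie within $O(l^{-3/(2d)})$ of an $l$-dimensional subspace of $L^2$ of the ball [4].

The upper bounds in Theorem 7 use only this estimate on $r_j$. For the squared loss, the barrier is therefore $O(n^{-1-2a})$ at every level, to be compared with $O(n^{-1/d})$ in [13]. Above excess $Cn^{-1-a}$ it is $O(n^{-2-2a})$, and one spare neuron removes it entirely.

## 6 Conclusion

The approximation theorem for mixtures extends from the global minimizer to every exchange-stable mixture, at a sharp cost of $(n/k)^{s/d}$ for smooth losses. The same threshold decides when spare components remove all barriers. Both facts follow from the cost of deleting one component, which is governed by the inradius of a simplex. The lower bounds in Theorem 7 concern the class of $C^s$ models, and we do not know whether ReLU networks attain the corresponding rates.

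## References

1. Y. Cai, Q. Li, Z. Shen. Optimization in machine learning: a distribution space approach. arXiv:2004.08620.
2. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
3. Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
4. J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
5. J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
6. S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
7. Y. Li, J. W. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.
8. T. Karvonen, G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488.
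9. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
10. V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
11. S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
12. K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *ICML*, 2020.
13. C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.
14. R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
15. A. Shevchenko, M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.
16. L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
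17. B. D. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
18. B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.
19. I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.
20. R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854.
21. J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
22. V. T. Rajan. Optimality of the Delaunay triangulation in $\mathbb R^d$. *Discrete Comput. Geom.*, 1994.

## Appendix A. Proof of results

### A.1 Estimates for the inradii

**Proof of Proposition 3.** Consider a simplex with $m=j+1$ vertices $g_i\in\psi(\Theta)$ and inradius $r$. Let $h_i$ be the distance from $g_i$ to the affine hull of the other vertices. The incenter has barycentric coordinates $r/h_i$, so

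$$\sum_i r/h_i=1.\tag{3}$$

Since $h_i\le D$, part 1 follows.

For part 2, let $I=\{i:h_i\ge rm/2\}$. By (3), $|I|\ge m/2$. Let $\pi$ be the orthogonal projection onto the given subspace. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto

$$Z=\Big\{z:\sum_iz_i=0,\ \sum_iz_i\pi g_i=0\Big\}.$$

Then $\operatorname{tr}\Pi\ge|I|-l-1\ge|I|/2$.

Define $Bz=\sum_iz_i(g_i-\pi g_i)$. For $z\in Z$ and $i\in I$,

$$\|Bz\|=\Big\|\sum_{i'}z_{i'}g_{i'}\Big\|\ge|z_i|h_i\ge|z_i|\,rm/2.$$

Apply this to the $i$-th column of $\Pi$, square, and sum over $i$. With the Hilbert–Schmidt norm and Cauchy–Schwarz,

$$|I|\delta^2\ge\|B\Pi\|_{\rm HS}^2\ge\frac{r^2m^2}{4}\sum_i\Pi_{ii}^2\ge\frac{r^2m^2}{4}\cdot\frac{|I|}{4}.$$

Thus $r\le4\delta/m$.

For part 3, let $M$ be a positive integer and cover $W$ by $M^d$ cubes of side $O(1/M)$. In each cube meeting $W$, take the Taylor expansion of $u_w$ at a point of $W$. The Taylor coefficients span a subspace of dimension $O(M^d)$, and every $u_w$ is within $O(M^{-s})$ of it. The same holds for averages of the $u_w$. For large $j$, apply part 2 with $M$ comparable to a small multiple of $j^{1/d}$. For the remaining $j$, apply part 1. ∎

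### A.2 Unbiased pruning

Fix components $\theta_1,\dots,\theta_m$ and put $g_i=\psi(\theta_i)$. For a random weight vector $\hat\alpha$ with mean $\alpha$, call $\mathbb E\|\sum_i(\hat\alpha_i-\alpha_i)g_i\|^2$ its *variance*.

Take expectations in Definition 1. The linear term vanishes, and the penalty is linear in the weights. Since $p\le2$, Jensen's inequality gives

$$\mathbb EF[\hat\alpha,\theta]\le F[\alpha,\theta]+L\cdot(\text{variance})^{p/2}.\tag{4}$$

**Lemma 9.** Let $\alpha\in\Lambda_m$ and $1\le l\le m$. There is a finitely valued random $\hat\alpha\in\Lambda_m$ with at most $l$ nonzero entries, mean $\alpha$, and variance at most $r_l^2+\dots+r_{m-1}^2$.

**Proof.** It suffices to pass from at most $j+1$ nonzero entries to at most $j$, preserving the mean, with variance at most $r_j^2$. Doing so for $j=m-1,\dots,l$ produces a martingale, and the variances of its increments add. We may assume that exactly $j+1$ entries are nonzero.

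Suppose first that the active $g_i$ are affinely dependent. Take $z\ne0$, supported on the active indices, with $\sum z_i=0$ and $\sum z_ig_i=0$. The set $(\alpha+\mathbb Rz)\cap\Lambda_m$ is a segment, and each endpoint has at most $j$ nonzero entries. Choose an endpoint at random so that the mean is $\alpha$. The variance is zero.

Otherwise the active $g_i$ span a $j$-dimensional simplex, and $u=\sum\alpha_ig_i$ lies in its relative interior. Identify its affine hull with $\mathbb R^j$, and write the simplex as $\{x:\langle\zeta_i,x\rangle\le b_i\text{ for all }i\}$ with unit normals $\zeta_i$. Consider the problem

$$\text{maximize }\ \varrho^2-\|c-u\|^2\quad\text{subject to}\quad \varrho\ge0,\quad\langle\zeta_i,c\rangle+\varrho\le b_i\ \text{ for all }i.$$

The feasible set is compact and describes the balls, with center $c$ and radius $\varrho$, contained in the simplex. The maximum is positive, so $0<\varrho\le r_j$ at a maximizer.

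The constraints are linear, so the Karush–Kuhn–Tucker conditions hold there. After dividing the multipliers by $2\varrho$, we obtain $\lambda_i\ge0$, supported on the tight constraints, with

$$\sum_i\lambda_i=1,\qquad u-c=\varrho\sum_i\lambda_i\zeta_i.$$

For a tight constraint, the point $x_i=c+\varrho\zeta_i$ lies on a facet. Choose $x_i$ with probability $\lambda_i$, and let $\hat\alpha$ be its barycentric coordinates. The mean of the chosen point is $u$, so $\mathbb E\hat\alpha=\alpha$. The variance is

$$\sum_i\lambda_i\|x_i-u\|^2=\varrho^2-\|c-u\|^2\le r_j^2.\qquad∎$$

Since the weights are nonnegative and their mean is preserved, pruning never activates an idle component.

**Proof of Proposition 4.** Take a finite mixture of excess at most $\varepsilon$ and prune it to $n$ components. By (4), some outcome has excess at most $\varepsilon+LS_n^p$. Let $\varepsilon\downarrow0$. ∎

### A.3 Exchanges and paths

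**Proof of Theorem 6(a).** Let $\mu$ be a finite mixture with excess at most $\varepsilon$, and put $t=T/S$. Regard $\rho$ and $\mu$ as weight vectors on their combined list of components.

First prune $\mu$ to a random mixture $\hat\mu$ with at most $k$ active components. The variance is at most $S^2$. The mixture $(1-t)\rho+t\hat\mu$ has at most $n+k$ active components. Conditionally on $\hat\mu$, prune it to a mixture $\rho'$ with at most $n$. The conditional variance is at most $T^2$.

Every outcome $\rho'$ uses at most $k$ components from outside $\rho$, so it can be written as a $k$-exchange of $\rho$. The mean of $\rho'$ is $(1-t)\rho+t\mu$, and its variance is at most $t^2S^2+T^2=2T^2$. By (4) and convexity,

$$\mathbb E\,\mathcal E(\rho')\le(1-t)\mathcal E(\rho)+t\varepsilon+2LT^p.$$

Since $2LT^p=tE$, letting $\varepsilon\downarrow0$ proves (a). ∎

For the remaining parts we use two elementary moves. An idle component can be moved anywhere in $\Theta$ without changing $F$. With the components fixed, the weights can be interpolated linearly, and by convexity $F$ never exceeds its larger endpoint value.

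**Lemma 10.** Two points of $P_N$, each with at most $\lfloor N/2\rfloor$ active components, are joined by a path on which $F$ never exceeds its larger endpoint value.

**Proof.** If some index is active in both points, then some other index is idle in both. In the first point, move that idle component to the position of the active one and transfer the weight to it. This leaves $F$ unchanged. Repeat until the two sets of active indices are disjoint. Then move idle components so that both points have the same vector $\theta$, and interpolate the weights. ∎

**Proof of Theorem 6(b).** Put $E'=\Delta-LS_{\lfloor N/2\rfloor}^p$, so that $E'>E$. Consider a point of $P_N$ with at most $n$ active components and excess in $(E',\Delta]$. By (a), some $k$-exchange lowers its excess by at least $t(E'-E)/2$.

To realize this exchange, move $k$ idle components to the new positions and interpolate the weights. The excess stays at most $\Delta$, and at the end at most $n$ components are active. After finitely many such steps the excess is at most $E'$.

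By Lemma 9 and (4), there is now a weight vector with at most $\lfloor N/2\rfloor$ nonzero entries and excess at most $\Delta$. Interpolate to it. Carry out this construction from both endpoints and apply Lemma 10. ∎

**Proof of Theorem 6(c).** By Lemma 9 and (4), each endpoint can be pruned to $n$ active components at a cost of at most $LT^p$. Interpolate to the pruned weights and apply (b) at level $\Delta+LT^p$. For the second bound, prune each endpoint directly to $\lfloor N/2\rfloor$ active components and apply Lemma 10. ∎

**Proof of Theorem 7, parts 1–3.** Since $r_j\le Aj^{-1-a}$, we may take

$$S=\sqrt2\,Ak^{-1/2-a},\qquad T=Ak^{1/2}n^{-1-a}.$$

Then $E\le C\epsilon_{n,k}$ and $T^p=A^p\beta_{n,k}$. Moreover, $S_{\lfloor N/2\rfloor}^p\le C\epsilon_{n,n}\le C\epsilon_{n,k}$. This proves parts 1 and 2.

For part 3, note that $\epsilon_{n,k}$ is proportional to $k^{-(1-p/2+a)}$, and $1-p/2+a\ge a>0$. Put $k=\lceil K\kappa\rceil$ for a large constant $K$.

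If $k\le n/2$, then $\kappa<n$, so $\epsilon_{n,\kappa}\le\Delta$ and $\epsilon_{n-k,k}\le CK^{-a}\Delta$. For $K$ large enough, the first bound of Theorem 6(c) applies with $n-k$ in place of $n$. It gives $\Gamma_n(\Delta)\le C\beta_{n-k,k}\le C'\beta_{n,\kappa}$.

If $k>n/2$, then $\kappa\ge n/(4K)$. The second bound of Theorem 6(c) gives $\Gamma_n(\Delta)\le C\beta_{n,n}\le C'\beta_{n,\kappa}$. ∎

### A.4 Lower bounds for smooth models

We construct a problem with $n$ "old" sites, which carry a poor mixture, and $m$ "new" sites, which carry an optimal one.

**Lemma 11.** Let $W=[0,1]^d$, $\Omega=[0,1]$ and $1\le p\le2$. Let $1\le m\le2n$ and $k=\lfloor m/2\rfloor$, and put

$$\delta=(2n)^{-a},\qquad\eta=m^{-a},\qquad X=\frac{\delta\sqrt m}{n},\qquad\Delta_0=\frac{X^{p-1}\eta}{16\sqrt m}.$$

Suppose that $0\le\Delta\le\Delta_0$, or that $m=1$ and $0\le\Delta\le1$. Then there are a model of $C^s$ norm at most $C(s,d,\varphi)$, a $(p,2)$-regular loss, and mixtures $\rho_0\in P_n$ and $\rho_1\in P_m$ such that:

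- $\mathcal E(\rho_0)=\Delta$ and $\mathcal E(\rho_1)=0$;
- $\rho_0$ is $k$-stable;
- every path in $P_{n+k}$ from $\rho_0$ to $\rho_1$, both padded with idle components, reaches excess at least $\Delta+X^p/64$.

**Proof.** In all cases $\delta\le\eta\le1$ and $\Delta\le\eta$.

*Step 1: the sites.* Measure distances in $W$ in the maximum norm. There is $B=B(\varphi,d)\ge1$ such that a component whose support has diameter $\ell$ has density at most $B\ell^{-d}$. Fix $c_0>0$ with $2B(8c_0)^d\le1/4$. In particular, $c_0<1/8$.

Let $R$ and $R'$ be the cubes of side $c_0$ centered at $(\frac14,\dots,\frac14)$ and $(\frac34,\dots,\frac34)$. The concentric double $2R$ is at distance more than $1/4$ from $R'$.

Divide $R$ into $\lceil n^{1/d}\rceil^d$ equal cells and select $n$ of them. Divide $R'$ into $\lceil m^{1/d}\rceil^d$ equal cells and select $m$. Shrink each selected cell about its center by the factor $c_0$. The resulting cubes are the old and new *sites*.

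Call a component *narrow* if its support meets at most one site, and *wide* otherwise. We claim that a wide component gives mass at most $1/4$ to the union of the sites. We also claim that if it meets a new site, it gives mass at most $1/4$ to $2R$.

If $\ell\ge1/4$, the mass of $2R\cup R'$ is at most $2B(8c_0)^d\le1/4$, which gives both claims. If $\ell<1/4$, the support meets only one of $2R$ and $R'$, which gives the second claim. Let $h$ be the side of the cells there. Meeting two sites forces $\ell\ge h/2$, so the support meets at most $(\ell/h+2)^d\le(5\ell/h)^d$ cells. Its mass on the sites is then at most $B(5c_0)^d\le1/4$.

*Step 2: the model.* Take a fixed smooth bump with values in $[0,1]$, supported inside a cube and equal to $1$ near its center. Rescale it to the old sites to get $b_1,\dots,b_n$, and to the new sites to get $b'_1,\dots,b'_m$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $R$ and to $1$ outside $2R$. Put

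$$\tau=\sum_jb'_j,\qquad G=\delta\Big(1-\sum_ib_i-\tau\Big)+\eta(\chi-\tau).$$

Then $G\ge0$, and $G$ vanishes near the center of each site.

Let $e_0,e_i,e'_j$ be distinct members of the orthonormal cosine system on $\Omega$. Define

$$u_w=\delta\sum_i\Big(b_i(w)-\frac{1-\tau(w)}n\Big)e_i+\eta\sum_j\Big(b'_j(w)-\frac{\tau(w)}m\Big)e'_j+\big(5G(w)-\Delta\tau(w)\big)e_0.$$

The bumps have disjoint supports. Old bumps have width of order $n^{-1/d}$ and coefficients $O(n^{-s/d})$. New bumps have width of order $m^{-1/d}$ and coefficients $O(m^{-s/d})$. Hence the $C^s$ norm is at most $C(s,d,\varphi)$, even as a map into $C(\Omega)$.

Take the convex loss

$$J[u]=\|u-\langle u,e_0\rangle e_0\|^p+\langle u,e_0\rangle.$$

The parallelogram law and the concavity of $z\mapsto z^{p/2}$ give $J[u+h]+J[u-h]\le2J[u]+2\|h\|^p$. For a subgradient $g_u$ we have $J[u-h]\ge J[u]-\langle g_u,h\rangle$. Subtracting shows that $J$ is $(p,2)$-regular.

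For a mixture with density $\rho$, put

$$x_i=\int b_i\rho,\qquad y_j=\int b'_j\rho,\qquad t=\sum_jy_j,\qquad\nu=\int G\rho.$$

Then

$$F[\rho]=Q(x,y,t)^p+5\nu-\Delta t,\tag{5}$$

where

$$Q(x,y,t)^2=\delta^2\sum_i\Big(x_i-\frac{1-t}n\Big)^2+\eta^2\sum_j\Big(y_j-\frac tm\Big)^2.$$

Let $\rho_0$ have equally weighted components of very small scale at the centers of the old sites. Define $\rho_1$ in the same way on the new sites. Then $F[\rho_0]=0$ and $F[\rho_1]=-\Delta$. By (5), $F_*=-\Delta$.

*Step 3: discarding wide components.* Let $\bar x,\bar y,\bar t$ be the contributions of the narrow components to $x,y,t$. We claim that

$$\delta\|x-\bar x\|_1+\eta\|y-\bar y\|_1\le\nu.\tag{6}$$

Compare the two sides per unit weight of a wide component, using Step 1. If it meets no new site, it adds at most $\delta/4$ on the left and at least $3\delta/4$ on the right. Otherwise it adds at most $\eta/4$ on the left and at least $\eta/2$ on the right. This proves (6).

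The vector $(\bar x,\bar y)$ has no more nonzero entries than $\rho$ has components. We will also use

$$(q-z)_+^p\ge q^p-2z\qquad(0\le q\le1,\ z\ge0).\tag{7}$$

*Step 4: the barrier.* Along a path from $\rho_0$ to $\rho_1$, the number $t$ moves continuously from $0$ to $1$.

Suppose first that $\Delta\le\Delta_0$. Consider a point of the path where $t=t_0:=\delta m/(4\eta n)$, and note that $t_0\le1/2$. At least $m-k\ge m/2$ entries of $(\bar x,\bar y)$ vanish. Each of them contributes at least $(\delta/(4n))^2$ to $Q(\bar x,\bar y,t_0)^2$. By (6),

$$Q(x,y,t_0)\ge X/\sqrt{32}-\nu.$$

Since $X\le\sqrt2$ and $\Delta_0t_0=X^p/64$, equations (5) and (7) give

$$F\ge X^p/32-\Delta t_0\ge X^p/64.$$

Now suppose that $m=1$ and $\Delta\le1$, so that $k=0$. Whenever $t>0$, one of the $n$ components meets the new site, so some $\bar x_i$ vanishes. The same argument gives $F\ge(\delta(1-t)/n)^p-\Delta t$. Letting $t\downarrow0$ shows that the maximum of $F$ on the path is at least $(\delta/n)^p=X^p$.

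*Step 5: stability.* Let $\rho$ be a $k$-exchange of $\rho_0$, and put $\bar Q=Q(\bar x,\bar y,\bar t)$. When $t=\sum_jy_j$, the function $Q$ is $\delta$-Lipschitz in each $x_i$ and $2\eta$-Lipschitz in each $y_j$. So (6) gives

$$Q(x,y,t)\ge\bar Q-2\nu,\qquad\Delta t\le\Delta\bar t+\nu.$$

By (5) and (7),

$$F[\rho]\ge\min(\bar Q,1)^p-\Delta\bar t.$$

This is nonnegative if $\bar Q\ge1$ or $\bar t=0$.

Otherwise, let $l$ be the number of nonzero entries of $\bar y$. Then $1\le l\le k\le\min(n,m/2)$, so $m\ge2$ and $\Delta\le\Delta_0$. At least $l$ entries of $\bar x$ vanish. Therefore

$$\bar Q\ge\frac{\delta(1-\bar t)\sqrt l}{n},\qquad \bar Q\ge\eta\bar t\sqrt{\frac1l-\frac1m}\ge\frac{\eta\bar t}{\sqrt{2l}}.$$

Use the first inequality if $\bar t\le1/2$ and the second if $\bar t>1/2$. In both cases $\bar Q\ge\delta\sqrt l/(3n)$. Since $p\le2$ and $l\le m$,

$$\bar Q^p\ge\Big(\frac{\delta\sqrt l}{3n}\Big)^{p-1}\frac{\eta\bar t}{\sqrt{2l}}\ge\frac{X^{p-1}\eta}{3\sqrt{2m}}\,\bar t\ge\Delta\bar t.$$

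Hence $F[\rho]\ge0=F[\rho_0]$. ∎

**Proof of Theorem 7, parts 4–6.** Let $C$ be the norm bound in Lemma 11. Replace $u_w$ by $u_w/C$ and $J[u]$ by $J[Cu]/(2C^p)$. This puts the example in the stated class and multiplies $F$ by a constant. Also $\Delta_0\asymp\epsilon_{n,m}$ and $X^p\asymp\beta_{n,m}$.

Taking $m=2k$ proves part 4. It also proves part 5, because $\rho_1$ has at most $n$ components when $k\le n/2$.

For part 6, take $m=\max(1,\lfloor c'\kappa\rfloor)$ with $c'>0$ small. Then $m\le n$ and $m\asymp\kappa$. If $m=1$, the lemma covers every $\Delta\le c$. If $m\ge2$, then $\kappa>1$, so

$$\Delta\le\epsilon_{n,\kappa}\le(c')^a\epsilon_{n,m},$$

and the lemma applies once $c'$ is small enough. A path in $P_n$ is also a path in $P_{n+\lfloor m/2\rfloor}$ after idle components are added. Hence $\Gamma_n(\Delta)\ge c\beta_{n,\kappa}$. ∎

### A.5 The exact barrier

**Proof of Proposition 8.** For the upper bound, apply Theorem 6(c) with $k=1$, $n=N-1$, $S=D$ and $T=r_{N-1}$. If $r_{N-1}=0$, use positive $S\ge T$ tending to these values. By Proposition 3(1),

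$$E+LS_{\lfloor N/2\rfloor}^2\le\frac{2LD^2}{N}+\frac{3LD^2}{N}<\Delta.$$

Hence $\Gamma_N(\Delta)\le Lr_{N-1}^2$.

For the lower bound we may assume $r_{N-1}>0$. Let $\psi(\vartheta_1),\dots,\psi(\vartheta_N)$ span a simplex with inradius $r>0$ and incenter $f$. Let $\rho_0$ be the mixture of these components that represents $f$. Since $\Theta$ is connected, it contains a further point $\vartheta_0$.

Fix $\varepsilon>0$. Choose balls $B_i$ about $\vartheta_i$, for $0\le i\le N$, with a common radius $\varrho$ and positive mutual distances, such that $\|\psi-\psi(\vartheta_i)\|\le\varepsilon$ on $B_i$. Let $\chi:\Theta\to[0,1]$ be continuous, equal to $1$ on $B_0$ and to $0$ on the other balls. Set

$$J[u]=L\|u-f\|^2,\qquad V(\theta)=\frac{2LD^2}{\varrho}\operatorname{dist}\big(\theta,\{\vartheta_0,\dots,\vartheta_N\}\big)-K\chi(\theta).$$

The value $F_*$ is continuous in $K\ge0$, equals $0$ at $K=0$, and tends to $-\infty$. Choose $K$ so that $F_*=-\Delta$. Then $F[\rho_0]=0$, so $\mathcal E(\rho_0)=\Delta$. Proposition 4 gives $\rho_1\in P_N$ with $F[\rho_1]<0$.

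Put $\tau=\sum_i\alpha_i\chi(\theta_i)$. It vanishes at $\rho_0$, and it is positive at $\rho_1$ because $F\ge-K\tau$. So it takes arbitrarily small positive values on every path between them.

When $\tau>0$, some component lies outside $B_1\cup\dots\cup B_N$. One of these $N$ balls therefore contains no component. Let $\omega$ be the total weight outside $B_0\cup\dots\cup B_N$. Then $\sum_i\alpha_i\psi(\theta_i)$ is within $\varepsilon+D(\tau+\omega)$ of a facet of the simplex. Using $r\le D$,

$$F\ge L\big(r-\varepsilon-D(\tau+\omega)\big)_+^2+2LD^2\omega-K\tau\ge Lr^2-2LD\varepsilon-(2LD^2+K)\tau.$$

Letting $\tau\downarrow0$ gives $\Gamma_N(\Delta)\ge Lr^2-2LD\varepsilon$. Finally let $\varepsilon\downarrow0$ and $r\to r_{N-1}$. ∎
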